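# How many roots do the estimating equations have under outcome dependent sampling with a mismeasured outcome?

Claude

*Autonomous unpublished manuscript*

**Summary.** When cases and controls are selected on an error-prone diagnosis, the average treatment effect (ATE) can be estimated by solving the score equations of a logistic model with an adjusted link. Existing theory gives a unique solution in any fixed bounded set. We study the solutions outside such sets, for a correctly specified model with known error rates, $n$ subjects and $d$ continuous covariates. If both error rates are positive, the likelihood has at least order $n^{d+1}$ strict local maxima, and their ATE estimates become dense in $(-1,1)$. Among roots with nondegenerate fitted risks this order is exact. The first false root has norm $(\rho^*+o_p(1))\,n/\log n$, and the threshold for a ridge penalty to remove the false roots is $g^*(\log n)^3/n^2$. Both constants are given by one variational formula.

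**Key words:** Average treatment effect; Multiple roots; Outcome dependent sampling; Outcome mismeasurement; Ridge penalty.

## 1. Introduction

Case-control studies often recruit on the basis of a recorded diagnosis, which may differ from the true disease status. Estimating a causal effect then requires correcting for selection and misclassification together. Zeng et al. (2023) showed that both corrections can be absorbed into the link function of a logistic model. Their GLM-EE method solves the resulting score equations and averages the fitted risks to estimate the ATE.

The adjusted log-likelihood is not concave. Zeng et al. treat the solution as unique, although they report numerical instability when the disease is rare and false positives occur. This raises a question: how many solutions are there, and what do the other solutions say about the treatment?

Multiple roots are an old problem in statistics (Small et al., 2000). For the Cauchy location model, Reeds (1985) proved that the number of false maxima has a Poisson limit. For sigmoid regression, Auer et al. (1996) constructed data sets with many local optima, and Ding et al. (2019) obtained bad optima for generic inputs by choosing the responses. For data drawn from the model, the known results point the other way. Mei et al. (2018) proved that a nonconvex classification risk has a single stationary point in a fixed ball. Song et al. (2020) did the same for logistic regression with known label noise, including case-control sampling. Stationary points have also been counted when the dimension is proportional to $n$ (Maillard et al., 2020; Montanari and Saeed, 2026). To our knowledge, neither the number of roots in fixed dimension nor the size of the region of uniqueness is known for a misclassified outcome.

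In this paper we determine both, among roots whose fitted marginal risks stay away from 0 and 1. When both error rates are positive, each subject's log-likelihood is bounded. A steep risk curve is then affected only by the few subjects near its midpoint, and chance patterns among them create about $n^{d+1}$ roots. We extend the radius of uniqueness from a constant to $\rho^*n/\log n$ and show that $\rho^*$ cannot be increased. We also find the sharp threshold for a ridge penalty.

Several tools are borrowed. The inner product used to exclude roots is that of Mei et al. (2018). The upper bound on the count is a Kac–Rice argument (Azaïs and Wschebor, 2009). The lower bounds use the truncated second moment method of detection theory (Ingster and Suslina, 2003), and the sharp constants are analogous to the law of Erdős and Rényi (1970). Diakonikolas et al. (2022) used regularization to remove distant stationary points under adversarial noise.

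Section 2 describes the model and the regular root. Section 3 states the main results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. The estimating equations

### 2.1 Model and assumptions

Let $T$ be a binary treatment, $X$ a vector of $d\ge1$ covariates, $Y$ the true binary outcome and $Y^*$ its recorded version. Write $\sigma=\operatorname{expit}$, $k=d+2$, $z=z(t,x)=(1-t,t,x)\in\mathbb R^k$ and $\beta=(\alpha_0,\alpha_1,b)$, so that $\beta^{\mathsf T}z=\alpha_t+b^{\mathsf T}x$.

**Assumption 1** (outcome model). $\mathbb P(Y=1\mid T,X)=\sigma\{\beta_0^{\mathsf T}z(T,X)\}$. The population density of $(T,X)$ is continuous and positive on its support $\{0,1\}\times[0,1]^d$.

**Assumption 2** (measurement). $Y^*\perp(T,X)\mid Y$. The rates $p_{ij}=\mathbb P(Y^*=j\mid Y=i)$ and $v^*=\mathbb P(Y^*=1)$ are known, and $p_{01}+p_{10}<1$.

**Assumption 3** (sampling). For $y=0,1$, we independently draw $\pi_yn$ subjects from the density $f_y$ of $(T,X)$ given $Y^*=y$. The fractions $\pi_0,\pi_1>0$ are fixed and sum to one.

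The sampling ratio is $s=\pi_1(1-v^*)/(\pi_0v^*)$, and the adjusted link of Zeng et al. (2023) is
$$
h(\eta)=\frac{s\{p_{01}+(1-p_{10})e^\eta\}}{1-p_{01}+sp_{01}+\{p_{10}+s(1-p_{10})\}e^\eta}.
$$
Put $h_1=h$, $h_0=1-h$ and $\psi_y=(\log h_y)'$. With $y_i$ the recorded outcome, the log-likelihood is $\ell(\beta)=\sum_i\log h_{y_i}(\beta^{\mathsf T}z_i)$. The stationary points of $\ell(\beta)-\gamma\|\beta\|^2/2$ are the roots of
$$
\sum_{i=1}^n\psi_{y_i}(\beta^{\mathsf T}z_i)z_i=\gamma\beta. \tag{1}
$$
GLM-EE has $\gamma=0$, and so do we unless a penalty is mentioned. A root gives the fitted marginal risks
$$
\hat\mu_t(\beta)=\frac1n\sum_i\Big\{\frac{v^*y_i}{\pi_1}+\frac{(1-v^*)(1-y_i)}{\pi_0}\Big\}\sigma(\alpha_t+b^{\mathsf T}x_i),\qquad t=0,1.
$$
Under consistency and unconfoundedness, $\hat\tau=\hat\mu_1-\hat\mu_0$ is the ATE estimate.

Fix a closed rectangle $J\subset(0,1)^2$ with nonempty interior. A root *lies over $J$* if $(\hat\mu_0,\hat\mu_1)\in J$. A large $J$, such as $[10^{-6},1-10^{-6}]^2$, discards only fits under which some treatment level makes almost nobody, or almost everybody, ill. A small $J$ selects the roots that give a specified answer.

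### 2.2 The regular root

We write w.h.p. for "with probability tending to one". The first lemma is the known result on bounded sets, adapted to our setting.

**Lemma 2.1.** *Let Assumptions 1–3 hold and $0\le\gamma=o(n^{1/2})$. For each fixed $R>\|\beta_0\|$, w.h.p. (1) has exactly one root with $\|\beta\|\le R$. It is consistent, and the penalty changes it by $o_p(n^{-1/2})$.*

We call this root *regular* and all others *spurious*.

**Lemma 2.2.** *Under Assumptions 1–3, if $p_{01}p_{10}=0$, then w.h.p. no spurious root lies over $J$.*

## 3. Spurious roots

Throughout this section Assumptions 1–3 hold and $p_{01},p_{10}>0$.

### 3.1 The number of roots

Let $N_n$ be the number of spurious roots over $J$. Let $N_n^\delta$ count those at which at least one subject has fitted risk $\sigma(\beta^{\mathsf T}z_i)\in[\delta,1-\delta]$, and let $M_n^\delta$ count the strict local maxima among these. We write $V_n\asymp_pa_n$ if both $V_n/a_n$ and $a_n/V_n$ are $O_p(1)$.

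**Theorem 3.1.** *For every $J$ and every sufficiently small fixed $\delta>0$,*
$$
M_n^\delta\asymp_pn^{d+1},\qquad N_n^\delta\asymp_pn^{d+1},\qquad N_n=O_p(n^{d+1}\log n).
$$

**Corollary 3.1.** *Let $(\tau_1,\tau_2)$ be any nonempty subinterval of $(-1,1)$. Whatever the true ATE, w.h.p. the likelihood has a strict local maximum whose ATE estimate and entire 95% sandwich confidence interval lie in $(\tau_1,\tau_2)$.*

**Remark 1:** The uniqueness asserted in the proof of Theorem 3.1 of Zeng et al. (2023) therefore fails w.h.p. when both error rates are positive, however small they are. Their limit theorem should be read as a statement about the regular root. Their main simulations take $p_{01}=0$, the case of Lemma 2.2.

**Remark 2:** A negative definite Hessian, plausible marginal risks and a small standard error do not together certify a root.

### 3.2 The radius of uniqueness

For a unit vector $u\in\mathbb R^k$ with covariate part $u_b$, let $\mu_t^\infty(u)=\mathbb P\{u^{\mathsf T}z(t,X)>0\}$. The set $\mathcal U=\{u:(\mu_0^\infty,\mu_1^\infty)\in J\}$ is compact. For $u\in\mathcal U$, define a measure on triples $(y,\eta,z)$ with $\eta\in\mathbb R$ and $u^{\mathsf T}z=0$ by
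$$
\nu_u(y,d\eta,dz)=\pi_yf_y(z)\,d\eta\,dS(x)/\|u_b\|.
$$
Here $S$ is surface measure on the section of the cube cut out in each treatment arm, or counting measure if $d=1$. With $W=(\eta,z)$ and $\lambda,w\in\mathbb R^{k+1}$, put
$$
\Lambda_{t,u}(\lambda)=\int_{T=t}\big(e^{\psi_y(\eta)\lambda^{\mathsf T}W}-1\big)\,d\nu_u,\qquad
I_{t,u}(w)=\sup_\lambda\{\lambda^{\mathsf T}w-\Lambda_{t,u}(\lambda)\}.
$$
For $q\ge0$, define
$$
K(q)=\inf_{\substack{u\in\mathcal U\\ w_0+w_1=(q,0,\dots,0)}}
\max\left\{\frac{I_{0,u}(w_0)}d,\ \frac{I_{1,u}(w_1)}d,\ \frac{I_{0,u}(w_0)+I_{1,u}(w_1)}{d+1}\right\}. \tag{2}
$$

**Theorem 3.2.** *Let $R_n$ be the infimum of $\|\beta\|$ over the spurious roots that lie over $J$. Then*
$$
\frac{\log n}{n}R_n\overset p\longrightarrow\rho^*:=K(0)\in(0,\infty).
$$

**Remark 1:** W.h.p., any root over $J$ of norm $o(n/\log n)$ is the regular root, however it was found.

**Remark 2:** At slopes near $n/\log n$, the data distinguish about $n^d$ hyperplanes in each arm and $n^{d+1}$ pairs of parallel hyperplanes. The required fluctuation must be available in each arm separately and in both jointly. This explains the three terms in (2).

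### 3.3 A ridge corrected estimator

**Theorem 3.3.** *The constant $g^*=\sup_{q>0}q/K(q)^3$ is finite and positive.*

*(a) If $\gamma=g(\log n)^3/n^2$ with $0\le g<g^*$, then w.h.p. (1) has a spurious root over $J$.*

*(b) If $\gamma=g(\log n)^3/n^2$ with $g>g^*$, then w.h.p. it has none over $J$.*

*(c) If $\gamma>0$ is fixed, then w.h.p. (1) has exactly one root in all of $\mathbb R^k$.*

**Remark:** Zeng et al. (2023) use a fixed ridge term in their additive model to keep the Hessian invertible. By (c) and Lemma 2.1, the same device makes GLM-EE globally well defined without changing its limiting distribution.

## 4. Discussion

With two-sided misclassification, a larger sample produces more false roots and pushes them farther out. A norm check or a small ridge penalty is enough to avoid them.

Three limitations remain. First, we have not determined whether the factor $\log n$ in the bound for $N_n$ is needed. It concerns only roots at which every fitted risk is within $\delta$ of 0 or 1. Second, the results are asymptotic and do not say how often a given algorithm reaches a spurious root. In particular, we do not claim that these roots caused the instability seen by Zeng et al. Third, the additive model, whose dimension grows with $n$, is not covered.

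## Appendix A. Technical details of Sections 2–3

### A.1 Notations and preliminary facts

Positive constants $c,C$ may change between lines and do not depend on $n$ or $\beta$. Write $r=\|\beta\|$, $\eta_i=\beta^{\mathsf T}z_i$, $\psi_i=\psi_{y_i}(\eta_i)$ and $W_i=(\eta_i,z_i)$. The true index $\tilde\eta=\beta_0^{\mathsf T}z$ is bounded. The densities $f_y$ are continuous and bounded above and below. With $\bar f=\pi_0f_0+\pi_1f_1$, Bayes' rule gives $\pi_yf_y=h_y(\tilde\eta)\bar f$.

**The link.** Differentiation gives $\psi_y(\eta)=\sigma(\eta+o_y)-\sigma(\eta+o)$, where
$$
e^{o_0}=\frac{p_{10}}{1-p_{01}}\ <\ e^{o}=\frac{p_{10}+s(1-p_{10})}{1-p_{01}+sp_{01}}\ <\ e^{o_1}=\frac{1-p_{10}}{p_{01}}.
$$
Thus $\psi_0<0<\psi_1$. Also $\psi_y=(y-h)(\psi_1-\psi_0)$. If both error rates are positive, then
$$
|\psi_y|\asymp e^{-|\eta|},\qquad |\psi_y'|+|\psi_y''|+|\partial_s\psi_y|\le Ce^{-|\eta|},\qquad \psi_y'/\psi_y\to\mp1\ \text{ as }\eta\to\pm\infty. \tag{A.1}
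$$

**Geometry.** Let $\mu_t(\beta)=\mathbb E\sigma(\alpha_t+b^{\mathsf T}X)$. A sigmoid is a mixture of half-space indicators, so the Glivenko–Cantelli theorem gives $\sup_\beta|\hat\mu_t-\mu_t|\to0$ in probability. Hence, for some $\epsilon>0$, w.h.p. every root over $J$ has $\mu_0,\mu_1\in[\epsilon,1-\epsilon]$. Let $\mathcal B$ be the set of $\beta$ with this property and $r\ge R_0$, where $R_0$ is a large constant.

On $\mathcal B$ we have $|\alpha_t|\le\|b\|_1+C$, so $\|b\|_\infty\asymp r$. The index therefore has density at most $C/r$, and $|\mu_t(\beta)-\mu_t^\infty(\beta/r)|\le C/r$. Both sides of the hyperplane $\alpha_t+b^{\mathsf T}x=0$ have probability at least $\epsilon/2$, so it meets a fixed inner cube $[c_0,1-c_0]^d$.

Suppose $b_1=\|b\|_\infty$; the other $2d-1$ cases are symmetric. Write $x=(\xi,x')$, $\zeta=(1-t,t,x')$ and $\kappa=1/b_1$. Then
$$
\xi=\kappa\eta+\theta^{\mathsf T}\zeta \tag{A.2}
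$$
for a bounded vector $\theta\in\mathbb R^{d+1}$, and $(\kappa,\theta)$ determines $\beta$. For each arm there is a box $\mathcal X_t\subset\mathbb R^{d-1}$ of side $c_0/d$ such that the region
$$
\{T=t,\ x'\in\mathcal X_t,\ |\eta|\le c_0/(2\kappa)\} \tag{A.3}
$$
lies in the support. On this region $(\eta,x')$ has density of exact order $\kappa$.

**Scaling.** Suppose both hyperplanes of $u_*$ meet the open cube. Let $F(y,\eta,z)$ be measurable, continuous in $z$ and $O(e^{-c|\eta|})$. The substitution (A.2) and dominated convergence give
$$
\frac rn\,\mathbb E\sum_iF(y_i,ru^{\mathsf T}z_i,z_i)\longrightarrow\int F\,d\nu_{u_*}\qquad(r\to\infty,\ u\to u_*). \tag{A.4}
$$
Consequently the limit is continuous in $u_*$, and the convergence is uniform on compact sets of such directions.

**Drift.** Let $U(\beta)=\sum_i\psi_i(\eta_i-\tilde\eta_i)$. At a root, $U=\gamma\beta^{\mathsf T}(\beta-\beta_0)$, which is at least $\gamma r^2/2$ if $r\ge R_0$. On the other hand,
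$$
\Delta(\beta):=-\mathbb EU=n\int\{\psi_1(\eta)-\psi_0(\eta)\}\{h(\eta)-h(\tilde\eta)\}(\eta-\tilde\eta)\bar f>0\qquad(\beta\ne\beta_0). \tag{A.5}
$$

### A.2 Proof of Lemmas 2.1 and 2.2

On a fixed ball, $U/n$ and $\nabla^2\ell/n$ converge uniformly to their means. The limiting Hessian at $\beta_0$ is $-\int(\psi_1-\psi_0)h'zz^{\mathsf T}\bar f$, which is negative definite. So w.h.p. the penalized objective is $cn$-strongly concave on a small ball about $\beta_0$. By (A.5), w.h.p. $U\le-cn$ on the boundary of that ball and on the rest of $\{r\le R\}$. There is thus one root in the small ball and no other root in $\{r\le R\}$. Shrinking the ball gives consistency. Strong concavity bounds the effect of the penalty by $C\gamma/n$. This proves Lemma 2.1.

If $p_{01}=p_{10}=0$, the likelihood is w.h.p. strictly concave. If $p_{01}=0<p_{10}$, then $\psi_1(\eta)\ge c\,1(\eta\le0)$ and $|\psi_0(\eta)|\le Ce^{-|\eta|}$. By the Glivenko–Cantelli theorem, uniformly on $\mathcal B$,
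$$
n^{-1}\textstyle\sum_i\psi_i\ge c-C/R_0-o_p(1).
$$
This is w.h.p. positive for large $R_0$, whereas a root has $\sum_i\psi_i=0$. The case $p_{10}=0<p_{01}$ is symmetric. ∎

### A.3 Lemmas for Section 3

From now on both error rates are positive.

**Lemma A.1.** *We have $\Delta\ge cn/r$ on $\mathcal B$, and $\Delta\ge cne^{-Cr}$ whenever $r\ge R_0$. For all $\beta$ and $a\ge0$,*
$$
\mathbb P(U\ge-\Delta/2+a)\le e^{-c(\Delta+a)}.
$$
*W.h.p., every root with $R_0\le r\le n^2$ satisfies $\gamma r^2+\Delta(\beta)\le C\log n$.*

*Proof.* The integrand in (A.5) is at least $ce^{-|\eta|}\min\{1,(\eta-\tilde\eta)^2\}$. This gives both lower bounds, the first by (A.3).

By (A.1), the same expression dominates a constant times $\psi_y(\eta)^2(\eta-\tilde\eta)^2$. So $U$ has bounded independent summands and variance at most $C\Delta$, and Bernstein's inequality applies. Finally, $U$ and $\Delta$ are $Cn$-Lipschitz. A union bound over a net of mesh $1/n$ gives $U\le-\Delta/2+C\log n$ throughout $\{r\le n^2\}$. ∎

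The next lemma says that a local pattern which would create a root occurs somewhere in the sample, provided it is not too unlikely.

**Lemma A.2.** *Let $u_*\in\mathcal U$, $\nu=\nu_{u_*}$ and $q\ge0$, and let $\phi(y,\eta,z)$ be bounded and continuous. Suppose that $\int\psi_yWe^\phi d\nu=(q,0,\dots,0)$, and that*
$$
\mathbf H=\int\psi_y'WW^{\mathsf T}e^\phi d\nu-\operatorname{diag}(q,0,\dots,0)
$$
*is nonsingular as a quadratic form on $\mathbb R\times u_*^\perp$. Put $\mathcal K_t=\int_{T=t}(\phi e^\phi-e^\phi+1)\,d\nu\in[0,\infty]$ and $\gamma=qm^3/n^2$.*

*(a) For fixed $m\ge1$, with probability at least $1-C/m-o(1)$ there are at least $c_mn^{d+1}$ spurious roots over $J$. Here $c_m>0$, and $C$ does not depend on $m$. They are strict local maxima if the form $\mathbf H$ is negative definite.*

*(b) Let $m=(\log n)/\rho$ with $\rho>\max\{\mathcal K_0/d,\ \mathcal K_1/d,\ (\mathcal K_0+\mathcal K_1)/(d+1)\}$. For each $\varepsilon>0$, w.h.p. there is a spurious root over $J$ of norm at most $(1+\varepsilon)n/m$.*

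*Proof.* **Step 1: a sufficient condition for a root.** Fix a small $\varepsilon>0$ and set $r=n/m$. For $u$ near $u_*$ and $\omega=(\omega_0,\omega')\in\mathbb R\times u^\perp$, let
$$
\beta(\omega)=(1+\omega_0)ru+\omega',\qquad F_u(\omega)=m^{-1}\{\ell(\beta(\omega))-\gamma\|\beta(\omega)\|^2/2\}.
$$
Evaluate $\eta_i$ at $\beta=ru$. The gradient and Hessian of $F_u$ at zero are the restrictions to $\mathbb R\times u^\perp$ of
$$
G_u=\frac1m\sum_i\psi_iW_i-(q,0,\dots,0),\qquad
\mathbf H_u=\frac1m\sum_i\psi'_{y_i}(\eta_i)W_iW_i^{\mathsf T}-q\operatorname{diag}(1,r^{-2},\dots,r^{-2}).
$$
By (A.1), its third derivatives on $\|\omega\|\le1/2$ are at most $CB_u$, where
$$
B_u=m^{-1}\sum_i\sum_{t=0,1}\exp\{-|ru^{\mathsf T}z(t,x_i)|/4\}.
$$
Suppose that
$$
\|G_u\|\le2\varepsilon_1,\qquad\|\mathbf H_u-\mathbf H\|\le2\varepsilon_1,\qquad B_u\le C_1+1, \tag{A.6}
$$
where $C_1$ is specified below and $\varepsilon_1$ is small in terms of $C_1$, $\mathbf H$ and $\varepsilon$. Then $\omega\mapsto\omega-\nabla^2F_u(0)^{-1}\nabla F_u(\omega)$ is a contraction of a ball of radius $C\varepsilon_1\le\varepsilon$. Its fixed point is a root whose direction is within $C/r$ of $u$. The Hessian of $F_u$ there has bounded inverse and the signature of $\mathbf H$.

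**Step 2: a law under which the condition is likely.** Let $\phi_u(y,z)=\phi(y,\eta,z)1(|\eta|\le L)$ with $\eta=ru^{\mathsf T}z$. Let $\mathbb P_u$ be the sampling law with densities proportional to $f_ye^{\phi_u}$. Define
$$
\Xi_t(u)=\sum_i1(t_i=t)\phi_u(y_i,z_i)-\mathbb E\sum_i1(t_i=t)\{e^{\phi_u(y_i,z_i)}-1\}.
$$
The normalizing constants are $1+O(1/r)$, so $d\mathbb P_u/d\mathbb P=\exp\{\Xi_0+\Xi_1+O(n/r^2)\}$, where $n/r^2\to0$.

For large $n$ the new densities have a bound free of $L$. Hence $\mathbb E_uB_u\le C_1$ with $C_1$ free of $L$. Let $\mathcal K_t^L\le\mathcal K_t$ be the integral defining $\mathcal K_t$, restricted to $|\eta|\le L$. By (A.4), we can take $L$ large and then a neighbourhood of $u_*$ on which, for large $n$,
$$
\|\mathbb E_uG_u\|\le\varepsilon_1,\qquad\|\mathbb E_u\mathbf H_u-\mathbf H\|\le\varepsilon_1,\qquad\mathbb E_u\Xi_t\le m(\mathcal K_t^L+\varepsilon/2).
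$$
Each $\mu_t^\infty$ is strictly increasing in its own intercept near $u_*$. So the neighbourhood contains a closed spherical cap $\mathcal O$ that is mapped into the interior of $J$. W.h.p., all roots arising from $u\in\mathcal O$ lie over $J$.

Let $\mathcal G_u$ be the event that (A.6) holds and $\Xi_t(u)\le m(\mathcal K_t^L+\varepsilon)$ for both $t$. The entries of $G_u$, $\mathbf H_u$, $B_u$ and $\Xi_t/m$ have variance $O(1/m)$ under $\mathbb P_u$. Thus $\mathbb P_u(\mathcal G_u)\ge1-C/m$.

**Step 3: return to the true law.** With $du$ the uniform probability on $\mathcal O$, let
$$
\mathcal W=\int_{\mathcal O}e^{\Xi_0(u)+\Xi_1(u)}1(\mathcal G_u)\,du.
$$
By Step 2, $\mathbb E\mathcal W\ge1-C/m-o(1)$.

To bound $\mathbb E\mathcal W^2$, take $u,u'\in\mathcal O$. Let $D_t$ be the distance between the vectors of $d$ coefficients that describe their arm-$t$ hyperplanes in (A.2). The arm-$t$ supports of $\phi_u$ and $\phi_{u'}$ can overlap only where $|(\theta-\theta')^{\mathsf T}\zeta|\le C/r$. The overlap therefore has volume at most $C/(r^2D_t)$. Call arm $t$ *close* if $D_t\le(\log n)^2/r$.

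For a close arm, use $\Xi_t(u')\le m(\mathcal K_t^L+\varepsilon)$. By $1+a\le e^a$, the remaining exponential factors have expectation at most
$$
\exp\Big\{\sum_i\mathbb E\big[1(\text{arm }t_i\text{ is not close})(e^{\phi_u}-1)(e^{\phi_{u'}}-1)\big]\Big\}\le e^{Cm/(\log n)^2}=1+o(1).
$$
The fraction of pairs with a given arm close is at most $n^{-d+o(1)}$, and with both close at most $n^{-d-1+o(1)}$. Hence
$$
\mathbb E\mathcal W^2\le1+o(1)+\sum_tn^{-d+o(1)}e^{m(\mathcal K_t^L+\varepsilon)}+n^{-d-1+o(1)}e^{m(\mathcal K_0^L+\mathcal K_1^L+2\varepsilon)}.
$$
This is $1+o(1)$ in case (a), and also in case (b) if $\varepsilon$ is small. So $\mathbb E(\mathcal W-1)^2\le C/m+o(1)$, and $\mathcal W\ge1/2$ with probability at least $1-C/m-o(1)$. This proves (b).

In case (a), $\mathcal W\ge1/2$ forces $\mathcal G_u$ to hold on a set of $u$ of measure at least $e^{-Cm}$. One root accounts for measure at most $Cr^{-d-1}$, which proves (a). ∎

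### A.4 Proof of Theorem 3.1 and Corollary 3.1

**Step 1: the lower bound.** Apply Lemma A.2(a) with $q=0$ and $e^\phi=h_y(\eta)/\{\pi_yf_y(z)\}$. We have
$$
\textstyle\sum_yh_y\psi_y=0,\qquad\sum_yh_y\psi_y'=-\sum_yh_y\psi_y^2<0,
$$
and the vectors $W$ in the support of $\nu$ span $\mathbb R\times u_*^\perp$. So the hypotheses hold with a negative definite form.

On (A.6), $c\le\|\mathbf H_u\|\le CB_u\exp(-\min_i|\eta_i|/4)$. Some subject therefore has a bounded index at the root, with a bound free of $m$. Since $m$ can be arbitrarily large, $n^{d+1}/M_n^\delta=O_p(1)$.

**Step 2: standard errors.** The sandwich variance of Zeng et al. (2023) stacks the equations for $s$, for $\beta$, and for the four case and control averages in $\hat\tau$. It equals $n^{-2}\sum_i\varphi_i^2$, where $\varphi_i$ are the estimated influence values. It is unchanged if we use $\omega$ as the parameter and $\nabla F_u=0$ as the middle equations.

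The Jacobian is then block triangular, and its diagonal blocks have bounded inverses. The middle equations have $s$-derivative $O(1)$ and are averages of $n$ terms of size $O(n/m)$. The other equations have bounded terms, and the last ones have $\omega$-derivative $O(mB_u/n)$. Thus $\varphi_i=O(1)$, and the standard error is $O(n^{-1/2})$. Choosing $J$ inside $\{\tau_1<\mu_1-\mu_0<\tau_2\}$ proves Corollary 3.1.

**Step 3: w.h.p. no root has $\|b\|\ge n^{k+4}$.** Consider a set $A$ of at most $k+1$ subjects, with covariate matrix $X_A$. Let $\mathcal V\subset\mathbb R^A$ be spanned by the arm indicators and one vector of signs.

If $|A|\ge d+\dim\mathcal V$, project the columns of $X_A$ onto a $d$-dimensional subspace of $\mathcal V^\perp$. Given the treatments, this produces a $d\times d$ matrix with bounded density and bounded support. Its least singular value is below $a$ with probability at most $Ca$, since some column must then be within $\sqrt d\,a$ of the span of the others. By a union bound, w.h.p.
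$$
\operatorname{dist}(X_Ab,\mathcal V)\ge n^{-k-2}\|b\|\quad\text{for all such }A,\mathcal V\text{ and all }b. \tag{A.7}
$$

Suppose a root has $\|b\|\ge n^{k+4}$. Let $\eta_{\min}=\min_i|\eta_i|$, and call $i$ active if $|\eta_i|\le\eta_{\min}+n$. Active subjects satisfy $|b^{\mathsf T}x_i+\alpha_{t_i}-\eta_{\min}\operatorname{sign}(\eta_i)|\le n$. By (A.7), there are at most $k$ of them, and at most $k-1$ in either arm.

Extend them to a set of $k$ subjects containing both arms. By (A.7) with all signs positive, the matrix of their $z_i$ has least singular value at least $cn^{-k-2}$. The active terms of (1) thus sum to a vector of norm at least $cn^{-k-2}e^{-\eta_{\min}}$. The others contribute at most $Cne^{-\eta_{\min}-n}$, a contradiction.

**Step 4: well-placed cases.** It remains to count roots in $\mathcal B$ with $\kappa\ge n^{-k-4}$, in the coordinates (A.2). In the rest of this proof put $m=n\kappa$ and $\Psi_i(\eta)=\psi_{y_i}(\eta)(\eta,\zeta_i)\in\mathbb R^k$. The root equations are $\sum_i\Psi_i(\eta_i)=0$.

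Choose $d$ boxes of fixed size in $\mathcal X_0$, around the vertices of a simplex. Together with $\mathcal X_1$, they give $k-1$ sets of values of $\zeta$ such that any selection of one from each has $|\det(\zeta_1,\dots,\zeta_{k-1})|\ge c$. Form $k-1$ cells by also requiring $\eta\in[H,2H]$. Form a $k$th cell from the first box and $\eta\in[C_2H,(C_2+1)H]$.

For large constants $C_2,H_0$ and $H_0\le H\le c/\kappa$, the cells are disjoint and lie in (A.3). Each has $f_1$-probability at least $c\kappa H$. For a case in a cell, (A.1) gives $\Psi_j'(\eta_j)=\psi_1'(\eta_j)(\eta_j+O(1),\zeta_j)$. Taking one case from each cell and expanding along the first coordinate gives
$$
|\det(\Psi_j'(\eta_j))_j|\ge e^{-CH}. \tag{A.8}
$$
When $H$ is a small fixed multiple of $1/\kappa$, each cell contains a cube of fixed size in $x$. W.h.p. every such cube contains a case from each arm. So w.h.p. the vectors $\Psi_i'(\eta_i)$ span $\mathbb R^k$ for all $\beta\in\mathcal B$, and it suffices to count roots with this property.

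**Step 5: an integral bound.** Fix $\zeta_1,\dots,\zeta_n$. Let $\mathcal N\subset\mathbb R^n$ consist of the solutions of $\sum_i\Psi_i(\eta_i)=0$ at which the derivatives span $\mathbb R^k$. It is a manifold of dimension $n-k$ that does not depend on $(\kappa,\theta)$. The roots to be counted correspond to the preimages of $(\xi_i)_i$ under the map
$$
(\eta,\kappa,\theta)\mapsto(\kappa\eta_i+\theta^{\mathsf T}\zeta_i)_i,\qquad\eta\in\mathcal N.
$$
By Laplace expansion, this map pulls back the volume element to at most
$$
\kappa^{n-k}\sum_{|A|=k}|D_A|\,|d\eta_{A^c}|\,d\kappa\,d\theta,\qquad D_A=\det(\eta_i,\zeta_i)_{i\in A}.
$$

Let $\Sigma_A=\sum_{j\notin A}\Psi_j(\eta_j)$. Let $\mathcal S_A$ be the set of nondegenerate solutions $\eta_A$ of
$$
\textstyle\sum_{i\in A}\Psi_i(\eta_i)=-\Sigma_A \tag{A.9}
$$
for which (A.2) gives $\xi_i\in[0,1]$. Nondegenerate solutions are exactly the regular preimages of $\eta_{A^c}$ under the projection from $\mathcal N$.

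Apply the area formula to the first map and then to this projection. Use $\kappa^{n-k}d\eta_{A^c}=d\xi_{A^c}$ and the bound on the density of $\xi_i$ given $\zeta_i$. After averaging over the $\zeta_i$, the expected count is at most
$$
C\sum_{|A|=k}\iint\mathbb E\sum_{\eta_A\in\mathcal S_A}|D_A|\ d\kappa\,d\theta. \tag{A.10}
$$

We use the following theorem of Khovanskii (1991). A system of $k$ polynomial equations in $\eta_1,\dots,\eta_k,e^{\eta_1},\dots,e^{\eta_k}$ has a number of nondegenerate real solutions bounded in terms of $k$ and the degrees alone. After clearing positive denominators, it applies to (A.9) with any right side. In particular $|\mathcal S_A|\le C$.

**Step 6: the integrand.** Let $M=\max_{\mathcal S_A}\|\eta_A\|_\infty$, with $M=0$ if $\mathcal S_A$ is empty. Then $|D_A|\le CM$ and $M\le C/\kappa$.

If $\mathcal S_A\ne\emptyset$, moving $k$ subjects within the cube makes $U(\beta)=0$. The original sample then has $U\ge-C$, so Lemma A.1 gives
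$$
\mathbb P(\mathcal S_A\ne\emptyset)\le Ce^{-cm}. \tag{A.11}
$$

If $M>L$, then $-\Sigma_A$ is within $Ce^{-L/2}$ of a sum of $k-1$ of the curves $\Psi_i(\mathbb R)$, $i\in A$. Each curve has bounded length, so it is covered by $Ce^{L/2}$ balls of radius $e^{-L/2}$. Thus $\Sigma_A$ lies in a set of volume at most $Ce^{-L/2}$ that depends only on $\zeta_A$.

Except with probability $ke^{-cmH}$, each cell of Step 4 contains a case outside $A$. Select the first such case in each cell. Condition on the cell memberships and on everything except the $k$ selected indices, whose joint density is then bounded. By (A.8), the area formula and Khovanskii's bound, $\Sigma_A$ has conditional density at most $Ce^{CH}$.

Take $H$ to be a small multiple of $L$. This is allowed for large $L\le C/\kappa$, and the following bound is trivial for other $L$:
$$
\mathbb P(M>L)\le C\exp\{-cL\min(1,m)\}.
$$
Hence $\mathbb E(1+M)^2\le C(1+1/m)^2$. By (A.11) and the Cauchy–Schwarz inequality, (A.10) is at most
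$$
Cn^{k-1}\int_{n^{-k-3}}^\infty(1+1/m)e^{-cm}\,dm=O(n^{d+1}\log n).
$$
Markov's inequality gives the bound on $N_n$.

**Step 7: removing the logarithm for $N_n^\delta$.** We may now restrict (A.10) to configurations in which some $|\eta_i|\le C_\delta$. Let $V=\sum_{j\notin A}e^{-|\eta_j|/2}$. Then $\|\Sigma_A\|\le CV$, and $\mathbb EV^2\le Cm$ for $m\le1$.

If $i\notin A$, then $V\ge c_\delta$. If $i\in A$, then $|\psi_i|\ge c_\delta$, and Cramer's rule in (A.9) gives $|\psi_iD_A|\le C(1+M)\|\Sigma_A\|$. In either case $|D_A|\le C_\delta(1+M)V$. For $m\le1$ the integrand is therefore $O(m^{-1/2})$, which is integrable at zero. Thus $M_n^\delta\le N_n^\delta=O_p(n^{d+1})$. ∎

### A.5 Proof of Theorems 3.2 and 3.3

**Step 1: properties of $K$.** Let $\mathcal V_t$ be the span of the vectors $W$ in the arm-$t$ support of $\nu_u$. The function $\Lambda_{t,u}$ depends only on the projection of $\lambda$ onto $\mathcal V_t$. It is convex, and it grows exponentially along every ray in $\mathcal V_t$ because $\psi_0<0<\psi_1$. So $I_{t,u}$ is finite exactly on $\mathcal V_t$, and its supremum is attained there. Since $(q,0,\dots,0)\in\mathcal V_0$, we have $K(q)<\infty$.

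Now take $\lambda=a(1,-\beta_0)$ in both arms, with $a>0$ small. As in (A.5), $\int\psi_y(\eta)(\eta-\tilde\eta)\,d\nu_u\le-c$ on the compact set $\mathcal U$. Hence
$$
I_{0,u}(w_0)+I_{1,u}(w_1)\ge aq+ca-Ca^2.
$$
This gives $K(q)\ge c(1+q)$, so $\rho^*$ and $g^*$ are finite and positive.

**Step 2: existence.** Let $\rho>K(q)$, and choose $u_*,w_0,w_1$ for which the maximum in (2) is below $\rho$. Let $\lambda_t$ attain $I_{t,u_*}(w_t)$, and set $\phi=\psi_y\lambda_t^{\mathsf T}W$ in arm $t$. The first-order conditions give $\int_{T=t}\psi_yWe^\phi d\nu=w_t$ and $\mathcal K_t=I_{t,u_*}(w_t)$.

It remains to make $\mathbf H$ nonsingular. The functions $\psi_1,\eta\psi_1,\psi_1',\eta\psi_1',\eta^2\psi_1'$ are linearly independent. Otherwise $\psi_1'/\psi_1$ would be rational, although it has different finite limits at $\pm\infty$. So there is a continuous, compactly supported $\chi(\eta)$ with
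$$
\int\chi\psi_1=\int\chi\eta\psi_1=\int\chi\eta\psi_1'=0,\qquad\int\chi\psi_1'=\int\chi\eta^2\psi_1'=1.
$$
Replace $e^\phi$ by $e^\phi+a\,y\,\chi(\eta)$. This preserves the first hypothesis of Lemma A.2, and it adds to $\mathbf H$ the multiple $a$ of a positive definite form on $\mathbb R\times u_*^\perp$. For small $a>0$ the result is nonsingular, and the $\mathcal K_t$ change arbitrarily little. Lemma A.2(b) now applies with $\gamma=(q/\rho^3)(\log n)^3/n^2$.

Taking $q=0$ gives $R_n\le(\rho^*+o_p(1))n/\log n$. If $0<g<g^*$, choose $q$ with $g<q/K(q)^3$ and put $\rho=(q/g)^{1/3}$. This proves Theorem 3.3(a).

**Step 3: a uniform Chernoff bound.** Write $\rho=r(\log n)/n$, $m=n/r$, $u=\beta/r$ and $S_t(\beta)=\sum_{t_i=t}\psi_iW_i$. Fix $\lambda_0,\lambda_1$, a number $\varepsilon>0$, and a compact range for $\rho$ in $(0,\infty)$. We claim that w.h.p., for all $\beta\in\mathcal B$ in that range,
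$$
\begin{aligned}
\lambda_t^{\mathsf T}S_t-m\Lambda_{t,u}(\lambda_t)&\le(d+\varepsilon)\log n\qquad(t=0,1),\\
\textstyle\sum_t\{\lambda_t^{\mathsf T}S_t-m\Lambda_{t,u}(\lambda_t)\}&\le(d+1+\varepsilon)\log n.
\end{aligned}\tag{A.12}
$$

By (A.4) and $1+a\le e^a$, uniformly in this range,
$$
\log\mathbb E\exp\textstyle\sum_t\lambda_t^{\mathsf T}S_t\le m\sum_t\Lambda_{t,u}(\lambda_t)+o(\log n).
$$
Take a net of mesh $1/n$ in $u$ and $1/\log n$ in $\rho$. It has $O(n^{d+1}\log n)$ points, so Markov's inequality gives the second line of (A.12) on the net, with $\varepsilon/2$.

Bernstein's inequality also gives $\sum_ie^{-|\eta_i|/2}\le C\log n$ on the net. Moving from a net point to a neighbouring $\beta$ changes $\eta_i$ by at most $C(1+|\eta_i|)/\log n$. It therefore changes $S_t$ by $O(1)$, while $m\Lambda_{t,u}$ changes by $o(\log n)$. This proves the second line.

For the first line, $S_t$ and $m\Lambda_{t,u}$ depend only on $(\alpha_t,b)$. The same argument applies with a net of $O(n^d\log n)$ points.

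**Step 4: nonexistence.** Let $\gamma=g(\log n)^3/n^2$. We consider either $g>g^*$, or $g=0$ together with the restriction $\rho\le\rho_1$ for a fixed $\rho_1<K(0)$. When $g>0$, the bound $U\le Cn$ excludes $r>n^2$. In both cases, Lemmas 2.1 and A.1 then w.h.p. confine the spurious roots over $J$ to $\mathcal B$ and to a compact range of $\rho$.

Suppose the probability of such a root does not tend to zero. By a diagonal argument, there are data sets and roots along a subsequence with the following properties: $\sup_\beta|\hat\mu_t-\mu_t|\to0$, and (A.12) eventually holds for every rational $\lambda_0,\lambda_1,\varepsilon$.

Taking $\lambda_t$ to be signed coordinate vectors shows that $S_t/m$ is bounded. Pass to a limit $(u,\rho,w_0,w_1)$ of $(u,\rho,S_0/m,S_1/m)$. Then $u\in\mathcal U$, and (1) gives
$$
w_0+w_1=\lim m^{-1}\gamma(r^2,\beta)=(g\rho^3,0,\dots,0).
$$
By (A.12), $I_{t,u}(w_t)\le d\rho$ for each arm, and their sum is at most $(d+1)\rho$. Hence $K(g\rho^3)\le\rho$.

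For $g=0$ this contradicts $\rho\le\rho_1<K(0)$. For $g>0$ it gives $g\le q/K(q)^3\le g^*$ at $q=g\rho^3$, again a contradiction. This proves Theorems 3.2 and 3.3(b).

**Step 5: a fixed penalty.** If $\gamma>0$ is fixed, $U\le Cn$ again excludes $r>n^2$. By Lemma A.1, w.h.p. any root with $r\ge R_0$ satisfies both $r\le C\sqrt{\log n}$ and $ne^{-Cr}\le C\log n$. These are incompatible for large $n$. Lemma 2.1 now gives Theorem 3.3(c). ∎
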